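# THE LAW OF THE LIKELIHOOD RATIO FOR INFINITE-DIMENSIONAL GAUSSIAN LOCATION WITH A CONVEX PARAMETER SET

Claude

*Autonomous unpublished manuscript*

Tsirel'son's series [1]–[3] studies the maximum likelihood estimate of a Gaussian shift through the geometry of the parameter set alone. For a convex set it bounds the error of the estimate, the dimension of the face containing it, and its response to a perturbation of the noise. Here we treat, in the same setting, the other classical question about maximum likelihood: the limit law of the likelihood ratio.

Let the parameter set be closed and convex, and let the noise, as a random function on this set, be continuous at the true parameter. We prove that, as the noise level tends to zero, the likelihood ratio statistic for the true simple hypothesis either converges to a mixture of chi-square laws or is asymptotically normal. The tangent cone decides between the two cases. The proof rests on two dimension-free inequalities for functions of a Gaussian vector. One is a second-order counterpart of Gaussian concentration. The other removes the gradient from the second-order Poincaré inequality.

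Our notation follows [1]–[3]. The space $E$ is $\mathbb R^n$ or $\mathbb R^\infty$, $\gamma$ is the standard Gaussian measure on it, and $g$ has law $\gamma$. The square-summable sequences form a Hilbert space $E_0\subset E$, with closed balls $B(\theta,r)$. We observe $\xi=\theta+\sigma g$, where $\theta\in E_0$ and $\sigma>0$. The likelihood is
$$\mathcal L_\sigma(\eta,\xi)=\exp\big(\sigma^{-2}(\langle\eta,\xi\rangle-\tfrac12\|\eta\|^2)\big).$$
A supremum of random variables indexed by a subset of $E_0$ is taken over a countable dense subset. Up to a null set, the choice of that subset is immaterial.

Throughout, $V$ and $V_0$ are nonempty closed convex subsets of $E_0$. For $\theta\in V$ put
$$w(r)=\mathbf E\sup\{\langle\eta-\theta,g\rangle:\ \eta\in V\cap B(\theta,r)\}.$$
This is the thickness $\mathcal M_1(V\cap B(\theta,r))$ of [2]. By convexity, its finiteness does not depend on $\theta$ or $r$. When it is finite we call $V$ *locally GB*. Let $T$ be the tangent cone, that is, the closure of $\bigcup_{r>0}(V-\theta)/r$, and put $N=\sup\{\langle h,g\rangle: h\in T,\ \|h\|\le1\}$. Monotone convergence gives
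$$w(r)/r\uparrow \mathbf EN\in[0,+\infty]\qquad(r\downarrow0).\tag{1}$$
The likelihood ratio statistic for $V_0$ against $V$ is
$$\Lambda=2\log\frac{\sup_{\eta\in V}\mathcal L_\sigma(\eta,\xi)}{\sup_{\eta\in V_0}\mathcal L_\sigma(\eta,\xi)}.$$

For the random variable $Y$ under discussion, $m$ is its mean, $s$ its standard deviation, and
$$q(z)=\inf\{a:\mathbf P\{Y\le a\}\ge\Phi(z)\},$$
where $\Phi$ is the distribution function of a standard normal variable $\zeta$. Thus $Y$ has the law of $q(\zeta)$. We write
$$d(Y)=\sup_A|\mathbf P\{Y\in A\}-\mathbf P\{m+s\zeta\in A\}|$$
for its total variation distance from the normal law. The norm of a matrix is the operator norm, and $a_+=\max(a,0)$.

**THEOREM 1.** *Let $\theta\in V$ and $V_0=\{\theta\}$, and suppose that*
$$w(r)\to0\qquad(r\to0).\tag{2}$$
*Let $\sigma\to0$, with $V$ and $\theta$ fixed.*

(a) *If $\mathbf EN<+\infty$, then $\Lambda\to N^2$ almost surely, and the law of $N^2$ is a mixture of the laws $\chi^2_k$, $k=0,1,2,\dots$*

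(b) *If $\mathbf EN=+\infty$, then $s\to+\infty$, and the law of $(\Lambda-m)/s$ tends to the standard normal law in total variation.*

Condition (2) holds at every point of $V$ if the bounded parts of $V$ are GC-sets, that is, if $\eta\mapsto\langle\eta,g\rangle$ has a bounded continuous version on them. It cannot be omitted (Remark 5). Part (a) is a simple extension of the classical theory. The substance of the theorem is (b), which comes from the following nonasymptotic result.

**THEOREM 2.** *Let $V$ and $V_0$ be locally GB, not necessarily nested, and let $\theta\in E_0$ and $\sigma>0$ be arbitrary. Then $\Lambda$ is square integrable, and*
$$|q(z)-m-sz|\le z^2+4\qquad\text{for all }z\in\mathbb R.\tag{3}$$
*If $s>0$, then also $d(\Lambda)\le14/s$.*

In other words, $\Lambda$ can be realized together with $\zeta$ so that $|\Lambda-m-s\zeta|\le\zeta^2+4$. Theorem 2 is in turn a consequence of two general facts, in which no convexity is assumed.

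**THEOREM 3.** *Let $F:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient. Then, for $Y=F(g)$,*
$$|q(z)-m-sz|\le L\big(\tfrac12z^2+2\big)\qquad\text{for all }z\in\mathbb R.\tag{4}$$

**THEOREM 4.** *Let $F$ belong to the Gaussian Sobolev space $W^{2,2}(\mathbb R^n,\gamma)$, and let $F(g)$ have standard deviation $s>0$. Then*
$$d(F(g))\le\frac{7}{s}\big(\mathbf E\|D^2F(g)\|^2\big)^{1/2}.\tag{5}$$

The coefficients of $z^2$ in (3) and (4) are best possible, since $q(z)\sim z^2$ as $z\to+\infty$ for the law $\chi^2_1$. The laws $\chi_k^2$, $k\to\infty$, show that the order $1/s$ in Theorems 2 and 4 is also best possible.

Let us compare these statements with earlier work. In finite dimension the limit law of $\Lambda$ goes back to Wilks [4] and Chernoff [5]; for the chi-square mixtures see [6]. Normal limits in particular nonparametric models were found by Fan, Zhang and Zhang [7]. Boucheron and Massart [8] proved concentration inequalities for statistics of this kind. Goldstein, Nourdin and Peccati [9] obtained a normal approximation when $V$ is a cone with vertex $\theta$.

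The closest result is that of Han, Sen and Shen [10, Thm. 3.1], for an arbitrary closed convex $V\subset\mathbb R^n$ and $V_0=\{\theta\}\subset V$. Let $R=\sigma^{-2}\mathbf E\|\hat\theta-\theta\|^2$ be the normalized risk of the maximum likelihood estimate $\hat\theta$. They bound $d(\Lambda)$ by a constant times $\sqrt R/s^2$, with $s^2$ replaced by a lower estimate. The Poincaré inequality gives $s^2\le4R$, so this bound is never of smaller order than $1/s$. It does not yield Theorem 1(b), because $\sqrt R/s^2$ can be unbounded under the hypotheses of that theorem (Remark 4).

The factor $\sqrt R$ comes from Chatterjee's second-order Poincaré inequality [11] (see also [12]):
$$d(F(g))\le\frac{2\sqrt5}{s^2}\big(\mathbf E\|\nabla F\|^4\big)^{1/4}\big(\mathbf E\|D^2F\|^4\big)^{1/4}.$$
Since $s^2\le\mathbf E\|\nabla F\|^2$, inequality (5) implies this one up to the constant. Unlike it, (5) does not deteriorate when $F$ is superconcentrated [13], that is, when $s^2$ is much smaller than $\mathbf E\|\nabla F\|^2$.

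The theorem of Sudakov and Tsirel'son [14] and Borell [15] gives $|q(z)-q(0)|\le L|z|$ for an $L$-Lipschitz function. Theorem 3 is the corresponding statement for one more derivative. It has the form of Tusnády's inequality for the binomial law [16]. Tail bounds under a condition on $D^2F$, such as those in [17], measure the Gaussian part of the tail by norms of derivatives of $F$ rather than by $s$. For convex $F$, the lower tail was already known to be controlled by $s$ [18].

We start with Theorems 3 and 4. For $t>0$ and $x\in\mathbb R^n$ put
$$P_tf(x)=\mathbf Ef(x+\sqrt t\,g),\qquad \mathcal H=\partial_t-\tfrac12\Delta .$$
Then $\mathcal H(f_1f_2)=f_1\mathcal Hf_2+f_2\mathcal Hf_1-\langle\nabla f_1,\nabla f_2\rangle$. Given $F$, we consider its local mean and local standard deviation,
$$M(t,x)=P_tF(x),\qquad S(t,x)=\big(P_t(F^2)(x)-M(t,x)^2\big)^{1/2}.$$
The gradient of $F$ drops out of our estimates because $\nabla S$ is controlled by $D^2F$ alone.

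**LEMMA 1.** *Let $F$ be nonconstant, smooth, and bounded together with each of its derivatives. Then $S>0$, and*
$$\mathcal HM=0,\qquad \mathcal H(S^2)=\|\nabla M\|^2,\tag{6}$$
$$t\|\nabla M\|^2\le S^2,\qquad \|\nabla S\|^2\le t\,P_t(\|D^2F\|^2).\tag{7}$$

*Proof.* The Gaussian measure has full support, so $S>0$. Both $P_tF$ and $P_t(F^2)$ solve the heat equation, which gives (6).

Let $e$ be a unit vector. Integration by parts and the Cauchy–Schwarz inequality give
$$\sqrt t\,|\partial_eM|=\big|\mathbf E\,(F(x+\sqrt t g)-M)\langle e,g\rangle\big|\le S.$$
Next, $S\,\partial_eS$ is the covariance of $F(x+\sqrt tg)$ and $\partial_eF(x+\sqrt tg)$. Hence $(\partial_eS)^2$ is at most the variance of the second variable. By the Poincaré inequality, this variance is at most $tP_t(\|D^2F\,e\|^2)$. ∎

The next lemma is known; the gradient bound appears in [19].

**LEMMA 2.** *Suppose that $A\subset\mathbb R^n$ and its complement have positive measure, and let $Z=\Phi^{-1}(P_t1_A)$. Then*
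$$\mathcal HZ=-\tfrac12Z\|\nabla Z\|^2,\qquad t\|\nabla Z\|^2\le1.\tag{8}$$

*Proof.* The identity is the heat equation for $\Phi(Z)$. For a unit vector $e$,
$$\sqrt t\,\Phi'(Z)\,\partial_eZ=\mathbf E\,1_A(x+\sqrt tg)\langle e,g\rangle .$$
Among events of probability $\Phi(Z)$, the integral of $\langle e,g\rangle$ is largest over $\{\langle e,g\rangle\ge-Z\}$, where it equals $\Phi'(Z)$. ∎

The following lemma is the main step. A maximum principle for $\Phi^{-1}(P_t1_A)$ was used by Borell [20] to prove Ehrhard's inequality. We use one to tie this function to $M$ and $S$.

**LEMMA 3.** *Let $F$ be smooth and periodic in each coordinate, with $\|D^2F\|\le1$. Let $\min F<a<\max F$, and let $Z$ correspond to $A=\{F<a\}$. Then, on $(0,1]\times\mathbb R^n$,*
$$a\le M+2t+\frac{(S+tZ)_+^2-S^2}{2t}.$$

*Proof.* Fix $c>2$ and put
$$U=M-a+ct+\frac{(S+tZ)_+^2-S^2}{2t}.$$
It suffices to prove that $U\ge0$. By periodicity, $x$ may be regarded as a point of a compact torus.

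*First step.* We show that $\liminf U(t_j,x_j)\ge0$ whenever $t_j\to0$ and $x_j\to x$. Put $b=\|\nabla F(x)\|$. By Taylor's formula, $M\to F(x)$ and $S/\sqrt {t_j}\to b$ along the sequence.

Let $\ell=\operatorname{dist}(x,\mathbb R^n\setminus A)$ if $x\in A$, and $\ell=-\operatorname{dist}(x,A)$ otherwise. We claim that
$$\liminf\sqrt{t_j}\,Z(t_j,x_j)\ge \ell.\tag{9}$$
If $\ell>0$, then
$$1-\Phi(Z)\le\mathbf P\{\sqrt{t_j}\|g\|\ge \ell-o(1)\}=\exp\big(-(\ell^2+o(1))/(2t_j)\big),$$
and (9) follows from $\log(1-\Phi(z))\sim-z^2/2$. If $\ell\le0$ and $\varepsilon>0$, the open set $A$ contains a ball lying in $B(x,|\ell|+\varepsilon)$. Hence $\Phi(Z)\ge\exp(-(|\ell|+2\varepsilon)^2/(2t_j))$ for large $j$. Since $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$, we again obtain (9).

It remains to check that
$$a\le F(x)+\tfrac12\big((b+\ell)_+^2-b^2\big).\tag{10}$$
If $\ell>0$, then $F=a$ at some point at distance $\ell$ from $x$. Thus $a\le F(x)+b\ell+\ell^2/2$, which is (10). If $\ell\le0$, then $F\ge a$ on $B(x,|\ell|)$. Moving from $x$ against the gradient by the distance $r=\min(|\ell|,b)$, we get $a\le F(x)-br+r^2/2$. This is (10), because $b-r=(b+\ell)_+$.

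*Second step.* Suppose that $U$ takes a negative value. By the first step and compactness, $U$ attains its minimum at some $(t,x)$ with $0<t\le1$. Every smooth function $f$ with a local minimum there, relative to $(0,1]\times\mathbb R^n$, satisfies $\nabla f=0$ and $\mathcal Hf\le0$ at that point.

If $S+tZ<0$ at this point, then $U=M-a+ct-S^2/(2t)$ nearby. By (6) and (7),
$$\mathcal HU=c+\frac{S^2}{2t^2}-\frac{\|\nabla M\|^2}{2t}\ge c>0,$$
which is impossible.

*Third step.* Now let $S+tZ\ge0$ at the minimum point. The smooth function
$$U_1=M-a+ct+SZ+\tfrac12tZ^2$$
majorizes $U$ and equals it at this point, so it also has a minimum there. Write
$$u=\nabla M,\qquad v=\nabla S,\qquad p=\nabla Z,\qquad y=v+tp .$$
The condition $\nabla U_1=0$ reads
$$u=-Sp-Zy.\tag{11}$$
By (6), $\mathcal HS=(\|u\|^2+\|v\|^2)/(2S)$. Together with (8) this gives
$$\mathcal H(SZ)=\frac Z{2S}\big(\|u\|^2+\|v\|^2\big)-\frac12SZ\|p\|^2-\langle v,p\rangle,$$
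$$\mathcal H\big(\tfrac12tZ^2\big)=\frac12Z^2-\frac t2(Z^2+1)\|p\|^2 .$$
When we substitute (11), the terms proportional to $S$ cancel:
$$\mathcal HU_1=c+\frac{Z^2}2+(Z^2-1)\Big(\langle v,p\rangle+\frac t2\|p\|^2\Big)+\frac Z{2S}\big(Z^2\|y\|^2+\|v\|^2\big).$$
Here $\langle v,p\rangle+\frac t2\|p\|^2=(\|y\|^2-\|v\|^2)/(2t)$, and $Z/S\ge-1/t$. Therefore
$$\mathcal HU_1\ge c+\frac{Z^2}{2}\Big(1-\frac{\|v\|^2}t\Big)-\frac{\|y\|^2}{2t}.$$
By (7) and (8), $\|v\|\le\sqrt t$ and $\|y\|\le2\sqrt t$. Thus $\mathcal HU_1\ge c-2>0$, a contradiction. ∎

*Proof of Theorem 3.* The case $L=0$ is trivial, and by scaling we may take $L=1$.

*First step.* Suppose that $F$ is periodic, real analytic and nonconstant. Then the law of $F(g)$ has no atoms and its support is an interval. The number $a=q(z)$ lies strictly between $\min F$ and $\max F$, and $\mathbf P\{F(g)<a\}=\Phi(z)$. Lemma 3 at $t=1$, $x=0$ gives
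$$q(z)\le m+2+\tfrac12\big((s+z)_+^2-s^2\big)\le m+sz+\tfrac12z^2+2.$$
The same inequality for $-F$ and $-z$ is the lower bound in (4).

*Second step.* Inequality (4) is preserved under convergence in $L^2$. Indeed, $m$ and $s$ converge, the quantile functions converge at the continuity points of the limit, and the limit is left-continuous. So it is enough to approximate a general nonconstant $F$.

Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_k(x)=\chi(k^{-1}\log(1+\|x\|^2))$. Then
$$\|\nabla\chi_k\|\le \frac{C}{k(1+\|x\|)},\qquad \|D^2\chi_k\|\le \frac{C}{k(1+\|x\|)^2}.$$
The function $F$ grows at most quadratically, and $\nabla F$ at most linearly. Hence the gradient of $F\chi_k$ is $(1+C_F/k)$-Lipschitz.

Divide $F\chi_k$ by $1+C_F/k$, extend it periodically from a large cube containing its support, and apply $P_\varepsilon$. The result is periodic and real analytic, and its Hessian has norm at most $1$. Choosing $k$, then the cube, then $\varepsilon$, we bring it arbitrarily close to $F$ in $L^2(\gamma)$. ∎

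For Theorem 4 we follow $M$ and $S$ along a Wiener process $X_t$ in $\mathbb R^n$, $0\le t\le1$. This way of embedding $F(g)$ in a martingale comes from [21], and smoothing a test function by the remaining variance is a familiar device in martingale limit theorems [22].

Let $F$ be as in Lemma 1. Denote by $M_t,S_t,u_t,v_t$ the values of $M,S,\nabla M,\nabla S$ at $(1-t,X_t)$, and put
$$\rho_t=\frac{S_t}{\sqrt{1-t}},\qquad \kappa_t^2=P_{1-t}(\|D^2F\|^2)(X_t),\qquad\kappa^2=\mathbf E\|D^2F(g)\|^2 .$$
Then $M_0=m$, $\rho_0=S_0=s$ and $\mathbf E\kappa_t^2=\kappa^2$. Lemma 1 and Itô's formula give
$$dM_t=\langle u_t,dX_t\rangle,\qquad d(S_t^2)=2S_t\langle v_t,dX_t\rangle-\|u_t\|^2dt,\tag{12}$$
$$\|u_t\|\le\rho_t,\qquad\|v_t\|\le\sqrt{1-t}\,\kappa_t.\tag{13}$$
Let $\tau$ be the first $t<1$ at which $\rho_t\le s/2$, with $\tau=1$ if there is none.

**LEMMA 4.** $\mathbf P\{\tau<1\}\le 64\kappa^2/(9s^2)$.

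*Proof.* By (12),
$$d(\rho_t^2)=\frac{2\rho_t}{\sqrt{1-t}}\langle v_t,dX_t\rangle+\frac{\rho_t^2-\|u_t\|^2}{1-t}\,dt .$$
By (13), the drift is nonnegative, and the quadratic variation grows at a rate at most $4\rho_t^2\kappa_t^2$.

The function $\psi(b)=(s^2-b)_+^2$ is nonincreasing and has a Lipschitz derivative, with $\frac12\psi''=1_{\{b<s^2\}}$. Hence the drift of $\psi(\rho_t^2)$ is at most $4s^2\kappa_t^2$. The stochastic integrand is bounded on $[0,t]$ for each $t<1$, so
$$\tfrac9{16}s^4\,\mathbf P\{\tau\le t\}\le\mathbf E\psi(\rho^2_{t\wedge\tau})\le4s^2\kappa^2 .$$
Let $t\to1$. ∎

*Proof of Theorem 4.* Smooth functions of compact support are dense in $W^{2,2}(\gamma)$, and total variation distance is lower semicontinuous under weak convergence. So we may assume that $F$ is as in Lemma 1. Put $\varepsilon=\kappa/s$. If $\varepsilon\ge1/7$, then (5) is trivial, so let $\varepsilon<1/7$.

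It suffices to bound $|\mathbf Ef(F(g))-\mathbf Ef(m+s\zeta)|$ for continuous $f$ with $|f|\le\frac12$. Put $G(a,b)=\mathbf Ef(a+\sqrt b\,\zeta)$. Then $\partial_bG=\frac12\partial_a^2G$. Also $\partial_a^kG=b^{-k/2}\mathbf Ef(a+\sqrt b\zeta)H_k(\zeta)$, where $H_k$ is the Hermite polynomial with $\mathbf EH_k(\zeta)^2=k!$. Thus
$$|\partial_a^kG|\le\tfrac12\sqrt{k!}\;b^{-k/2}.$$

Apply Itô's formula to $G(M_t,S_t^2)$, using (12). The terms containing $\|u_t\|^2$ cancel, and the drift equals
$$S_t\langle u_t,v_t\rangle\,\partial_a^3G+\tfrac12S_t^2\|v_t\|^2\,\partial_a^4G .$$
By (13), for $t<\tau$ its absolute value is at most
$$\frac{\sqrt6}2\cdot\frac{\|u_t\|\|v_t\|+\|v_t\|^2}{S_t^2}\le\frac{\sqrt6}2\Big(\frac{2\kappa_t}{s\sqrt{1-t}}+\frac{4\kappa_t^2}{s^2}\Big).$$
For fixed $t<1$ the stochastic integrands are bounded up to time $t\wedge\tau$. Consequently,
$$|\mathbf EG(M_{t\wedge\tau},S^2_{t\wedge\tau})-G(m,s^2)|\le2\sqrt6\,(\varepsilon+\varepsilon^2).$$

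Let $t\to1$. On $\{\tau=1\}$ the variable under the expectation tends to $f(F(X_1))$. On $\{\tau<1\}$ it differs from $f(F(X_1))$ by at most $1$. Lemma 4 now gives
$$d(F(g))\le2\sqrt6\,(\varepsilon+\varepsilon^2)+\tfrac{64}9\varepsilon^2\le7\varepsilon .\qquad∎$$

*Remark 1.* Theorem 4 also holds on $\mathbb R^\infty$. Apply it to the conditional expectation of $F$ given the first $n$ coordinates, which by Jensen's inequality does not increase $\kappa$, and let $n\to\infty$.

We now return to the likelihood ratio. As in [3], for a closed convex set $W\subset E_0$ we use the function
$$\varphi_W(x)=\sup_{h\in W}\big(\langle h,x\rangle-\tfrac12\|h\|^2\big).$$
The substitution $\eta=\theta+\sigma h$ gives
$$\Lambda=2\varphi_W(g)-2\varphi_{W_0}(g),\qquad W=\frac{V-\theta}\sigma,\quad W_0=\frac{V_0-\theta}\sigma .\tag{14}$$
In finite dimension, $\nabla\varphi_W(x)$ is the point $\hat h(x)$ of $W$ nearest to $x$. The standard properties of this projection (see [3, formulas (4), (5), (8)]) show that $\hat h$ is Lipschitz and that
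$$0\le D^2\varphi_W\le I\ \text{ almost everywhere},\qquad \langle x-\hat h(x),\,h-\hat h(x)\rangle\le0\ \text{ for }h\in W.\tag{15}$$

**LEMMA 5.** *Let $W$ be locally GB, let $h_1,h_2,\dots$ be dense in $W$, and let $W_j$ be the convex hull of $h_1,\dots,h_j$. Then $\varphi_{W_j}(g)\to\varphi_W(g)$ in $L^2$.*

*Proof.* The sequence increases to $\varphi_W(g)$ almost surely, so we need only a square-integrable majorant. Let $K$ be the supremum of $\langle h-h_1,g\rangle$ over $W\cap B(h_1,1)$. It is nonnegative, and by Gaussian concentration it has all moments. Convexity gives $\langle h-h_1,g\rangle\le K(1+\|h-h_1\|)$ almost surely for each $h\in W$. Hence
$$\varphi_W(g)\le\langle h_1,g\rangle+K(1+\|h_1\|)+\tfrac12K^2 .\qquad∎$$

*Proof of Theorem 2.* Suppose first that $W$ and $W_0$ are polytopes. Then (14) expresses $\Lambda$ as a function of a finite-dimensional standard Gaussian vector. By (15) its Hessian lies between $-2I$ and $2I$. Theorems 3 and 4 give both assertions. They pass to the general case by Lemma 5, since both are preserved under convergence in $L^2$. ∎

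Inequality (3) gives $\mathbf P\{\Lambda>m+sz+z^2+4\}\le1-\Phi(z)$, so two moments suffice for a critical value of guaranteed level for a simple hypothesis. It also bounds the relative error of the normal approximation in the tails.

**COROLLARY 1.** *Under the hypotheses of Theorem 2, if $z\ge0$ and $8(1+z)\le s$, then*
$$\Big|\log\frac{\mathbf P\{\Lambda>m+sz\}}{1-\Phi(z)}\Big|\le\frac{16(1+z)^3}s .$$
*The same bound holds with $\mathbf P\{\Lambda<m-sz\}$ in the numerator.*

*Proof.* Put $\varepsilon=8(1+z^2)/s$. Then $\varepsilon\le1+z$, and
$$(z\pm\varepsilon)^2+4\le(1+2z)^2+4<s\varepsilon.$$
By (3), $q(z-\varepsilon)<m+sz<q(z+\varepsilon)$. So the probability lies between $1-\Phi(z+\varepsilon)$ and $1-\Phi(z-\varepsilon)$. The derivative of $\log(1-\Phi(y))$ is at most $1+|y|$ in absolute value, and $1+|y|\le2(1+z)$ on $[z-\varepsilon,z+\varepsilon]$. For the lower tail, interchange $V$ and $V_0$. ∎

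*Remark 2.* Only the Hessian bound in (15) was used. In finite dimension it also holds when the log-likelihood is maximized with a convex penalty. It holds as well when the likelihood is integrated against a log-concave prior: the Hessian is then the posterior covariance of $h$, which is at most $I$ by the Brascamp–Lieb inequality [23]. So in finite dimension the bounds of Theorem 2 and Corollary 1 apply to penalized likelihood ratios and to twice the logarithm of such Bayes factors.

To prove Theorem 1(b) we must show that the variance of $\Lambda$ diverges. The next lemma deduces this from the geometry of $V$.

**LEMMA 6.** *Let $V$ be locally GB, $\theta\in V$ and $V_0=\{\theta\}$. Then, for all $r>0$ and $\sigma>0$,*
$$\sigma m\le2w(r)+\sigma\Big(1+\frac{w(r)^2}{r^2}\Big),\tag{16}$$
$$s\ge\frac{4w(r)-3\sigma m}{3r}.\tag{17}$$

*Proof.* By a translation, take $\theta=0$. Let $N_r$ be the supremum of $\langle\eta,g\rangle$ over $V\cap B(0,r)$. It has mean $w(r)$ and, by the Poincaré inequality, variance at most $r^2$. Convexity gives $\langle\eta,g\rangle\le N_r(1+\|\eta\|/r)$ for $\eta\in V$. Hence
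$$\sigma\Lambda=\sup_{\eta\in V}\big(2\langle\eta,g\rangle-\|\eta\|^2/\sigma\big)\le2N_r+\sigma N_r^2/r^2,$$
and (16) follows.

For (17) we may assume that $W=V/\sigma$ is a polytope containing $0$. Indeed, under the approximation of Lemma 5 with $h_1=0$, all of $m$, $s$ and $w(r)$ converge. By (15), for every $h\in W$,
$$\langle x-\hat h(x),h\rangle\le\langle x-\hat h(x),\hat h(x)\rangle\le\varphi_W(x).$$
Put $x=X_1$ and take the conditional expectation given $X_t$. With $u_t=\mathbf E(\hat h(X_1)\mid X_t)$, we obtain, simultaneously for all $h\in W$,
$$\langle X_t,h\rangle\le\langle u_t,h\rangle+\mathbf E(\varphi_W(X_1)\mid X_t).$$
Maximize over $h\in W\cap B(0,r/\sigma)$, take expectations and multiply by $\sigma$:
$$\sqrt t\,w(r)\le r\,\mathbf E\|u_t\|+\tfrac12\sigma m .$$
Finally, $\varphi_W(X_1)=m/2+\int_0^1\langle u_t,dX_t\rangle$ by Itô's formula. Therefore
$$\frac s2=\Big(\int_0^1\mathbf E\|u_t\|^2dt\Big)^{1/2}\ge\int_0^1\mathbf E\|u_t\|\,dt\ge\frac1r\Big(\frac23w(r)-\frac12\sigma m\Big).\qquad∎$$

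*Proof of Theorem 1.* We begin with (a). As $\sigma\downarrow0$, the sets $(V-\theta)/\sigma$ increase and their union is dense in $T$. By (14), $\Lambda$ increases almost surely to $2\varphi_T(g)=N^2$. Also $\mathbf EN^2\le(\mathbf EN)^2+1<+\infty$.

Choose increasing finitely generated cones $T_j$ whose union is dense in $T$. The variables $2\varphi_{T_j}(g)$ increase to $N^2$. Each is the squared length of the projection of a standard Gaussian vector onto a polyhedral cone, so its law is a mixture $\sum_kp_{jk}\chi^2_k$; see [6]. Since $\sum_kkp_{jk}\le\mathbf EN^2$, the mixing distributions are tight. A convergent subsequence exhibits the law of $N^2$ as such a mixture.

Now consider (b). By (16), $\limsup_{\sigma\to0}\sigma m\le2w(r)$ for every $r$. Since $m\ge0$, condition (2) gives $\sigma m\to0$. Then (17) yields
$$\liminf_{\sigma\to0}s\ge\frac{4w(r)}{3r}\qquad\text{for every }r>0.$$
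By (1), the right-hand side tends to $+\infty$ as $r\to0$. Hence $s\to+\infty$, and Theorem 2 gives $d(\Lambda)\le14/s\to0$. ∎

*Remark 3.* The same proof gives three supplements to (b).

(i) Suppose that $w(r)\asymp r^\alpha$ as $r\to0$, with $0<\alpha<1$. Use $r=\sigma^{1/(2-\alpha)}$ in (16) and a large constant multiple of this radius in (17). The result is $d(\Lambda)=O(\sigma^{(1-\alpha)/(2-\alpha)})$.

(ii) The conclusion persists for any finite-dimensional $V_0\subset V$ containing $\theta$. The term $2\varphi_{W_0}(g)$ in (14) then lies between $0$ and a fixed chi-square variable, so still $s\to+\infty$.

(iii) The model may vary with the noise level, as it does in regression. For a sequence $(V_j,\theta_j,\sigma_j)$ with $\theta_j\in V_j$, null hypotheses $\{\theta_j\}$ and $\sigma_j\to0$, it suffices that
$$\lim_{r\to0}\limsup_{j}w_j(r)=0,\qquad\lim_{r\to0}\liminf_{j}w_j(r)/r=+\infty .$$

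*Remark 4.* The risk can be arbitrarily large while the variance of $\Lambda$ is small. Take $\theta=0$ and $\sigma=1$, and let $W$ be the $\ell^1$-ball of radius $\varepsilon$ in $\mathbb R^n$. As $\varepsilon\to0$,
$$\varepsilon^{-2}\mathbf E\|\hat h(g)\|^2\to1,\qquad\varepsilon^{-2}\operatorname{Var}\varphi_W(g)\to\operatorname{Var}\max_{i\le n}|g_i|,$$
and the last variance tends to $0$ as $n\to\infty$. Risks and variances add under Cartesian products. So for every $K\ge1$ there is a polytope $Q_K\ni0$ with risk at least $K$ and $\operatorname{Var}\varphi_{Q_K}(g)\le1/K$.

For the models $Q_K\times\mathbb R$, both $R$ and $m$ tend to infinity with $K$, while $\Lambda-m$ tends in law to $\chi_1^2-1$. Thus, for varying models, divergence of the risk or of the mean does not imply normality.

These polytopes also give a fixed model in which the earlier bound fails. Put $\sigma_0=1$. Having chosen the first $j-1$ polytopes, of total dimension $n_j$, let $Q^{(j)}=Q_K$ with $K=j(n_j+2)^2$. Then choose $\sigma_j\le\sigma_{j-1}/2$ with
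$$\sigma_j\,(\dim Q^{(j)})^{1/2}\operatorname{diam}Q^{(j)}\le2^{-j}\sigma_{j-1}.$$
Let $V=\prod_j\sigma_jQ^{(j)}$ and $\theta=0$. Then $w(r)\le r\sqrt{n_{j+1}}+2^{-j}$ for all $j$, and $T=E_0$, so Theorem 1(b) applies. At $\sigma=\sigma_j$ we have $R\ge j(n_j+2)^2$. By the Poincaré inequality, the earlier factors contribute at most $n_j$ to $\operatorname{Var}\varphi_W(g)$, and the later ones at most $1$. Hence $s^2\le4(n_j+2)$, and $\sqrt R/s^2\ge\sqrt j/4\to\infty$.

*Remark 5.* Theorem 1 fails for general GB-sets. Index the coordinates by $n\ge3$, put $b_n=(2\log n+4\log\log n)^{1/2}$, and let
$$V=\Big\{\eta:\ \eta_n\ge0,\ \sum b_n\eta_n\le1\Big\},\qquad\theta=0 .$$
This is a convex GB-set. Its tangent cone is the positive orthant, so $\mathbf EN=+\infty$. Almost surely, $g_n>b_n$ for only finitely many $n$, while $\limsup g_n/b_n=1$.

For finitely supported $h\in V/\sigma$,
$$2\langle h,g\rangle-\|h\|^2\le\frac2\sigma+\sum_n\big(2h_n(g_n-b_n)-h_n^2\big)\le\frac2\sigma+\sum_n(g_n-b_n)_+^2 .$$
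Once $1/\sigma\ge\sum b_n(g_n-b_n)_+$, this bound is the supremum. To approach it, take $h_n=(g_n-b_n)_+$ and spend the rest of the constraint on one distant coordinate with $g_n/b_n$ close to $1$.

Hence $\Lambda-2/\sigma\to\sum(g_n-b_n)_+^2$ almost surely. The limit is nondegenerate and has an atom at $0$, so no centering and scaling makes $\Lambda$ asymptotically normal.

## REFERENCES

[1] B. S. Tsirel'son, *A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. I*, Theory Probab. Appl., 27 (1982), pp. 411–418.

[2] ———, the same title, II, Theory Probab. Appl., 30 (1985), pp. 820–828.

[3] ———, the same title, III, Theory Probab. Appl., 31 (1986), pp. 470–483.

[4] S. S. Wilks, *The large-sample distribution of the likelihood ratio for testing composite hypotheses*, Ann. Math. Statist., 9 (1938), pp. 60–62.

[5] H. Chernoff, *On the distribution of the likelihood ratio*, Ann. Math. Statist., 25 (1954), pp. 573–578.

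[6] A. Shapiro, *Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints*, Biometrika, 72 (1985), pp. 133–144.

[7] J. Fan, C. Zhang and J. Zhang, *Generalized likelihood ratio statistics and Wilks phenomenon*, Ann. Statist., 29 (2001), pp. 153–193.

[8] S. Boucheron and P. Massart, *A high-dimensional Wilks phenomenon*, Probab. Theory Related Fields, 150 (2011), pp. 405–433.

[9] L. Goldstein, I. Nourdin and G. Peccati, *Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula*, Ann. Appl. Probab., 27 (2017), pp. 1–47.

[10] Q. Han, B. Sen and Y. Shen, *High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints*, Ann. Statist., 50 (2022), pp. 376–406; arXiv:2010.03145.

[11] S. Chatterjee, *Fluctuations of eigenvalues and second order Poincaré inequalities*, Probab. Theory Related Fields, 143 (2009), pp. 1–40.

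[12] I. Nourdin, G. Peccati and G. Reinert, *Second order Poincaré inequalities and CLTs on Wiener space*, J. Funct. Anal., 257 (2009), pp. 593–609.

[13] S. Chatterjee, *Superconcentration and Related Topics*, Springer, Cham, 2014.

[14] V. N. Sudakov and B. S. Tsirel'son, *Extremal properties of half-spaces for spherically invariant measures*, J. Soviet Math., 9 (1978), pp. 9–18.

[15] C. Borell, *The Brunn–Minkowski inequality in Gauss space*, Invent. Math., 30 (1975), pp. 207–216.

[16] J. Bretagnolle and P. Massart, *Hungarian constructions from the nonasymptotic viewpoint*, Ann. Probab., 17 (1989), pp. 239–256.

[17] R. Adamczak and P. Wolff, *Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order*, Probab. Theory Related Fields, 162 (2015), pp. 531–586.

[18] G. Paouris and P. Valettas, *A Gaussian small deviation inequality for convex functions*, Ann. Probab., 46 (2018), pp. 1441–1454.

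[19] D. Bakry and M. Ledoux, *Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator*, Invent. Math., 123 (1996), pp. 259–281.

[20] C. Borell, *The Ehrhard inequality*, C. R. Math. Acad. Sci. Paris, 337 (2003), pp. 663–666.

[21] B. S. Cirel'son, I. A. Ibragimov and V. N. Sudakov, *Norms of Gaussian sample functions*, Lecture Notes in Math., 550, Springer, Berlin, 1976, pp. 20–41.

[22] E. Bolthausen, *Exact convergence rates in some martingale central limit theorems*, Ann. Probab., 10 (1982), pp. 672–688.

[23] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), pp. 366–389.
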